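\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rs}{r_\star}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cS}{\mathcal S}

\title{A Sharp Entropy Limit for Black-Box Defenses\\ Built on Conditional Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nearly perfect conditional generative model can be fooled by adversarial inputs that it considers typical. This known failure concerns one training objective and one way of using the model. We ask how much robustness can be guaranteed when both are chosen optimally. We allow any model trained to invert a random corruption of the data, which covers likelihood-based, autoregressive, masked and diffusion models. We allow any defense that uses the model through $Q$ black-box queries of finite precision.

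Suppose the classes are at Euclidean distance $\Delta$, the data take at most $e^H$ values, and the model has squared Hellinger error $\eps$. As $\eps\to0$, with $Q$, $1/\eps$ and the size and precision of the answers subexponential in $H$, the critical radius is
\[
\rs=\frac{\Delta}{\sqrt{2H}}\Big(\sqrt{\log Q}+\sqrt{\log(1/\eps)}\Big).
\]
Beyond $(1+o(1))\rs$, for every corruption and every defense, even one that may reject inputs, there are high-dimensional data and an accurate model on which the defense is essentially no better than a coin flip. Below $(1-o(1))\rs$, Gaussian noise gives a reliable detector on all such data if $Q\le1/\eps$. If all data points are $\Delta$ apart, Gaussian noise together with likelihoods gives a reliable classifier with no such restriction. In these cases no other corruption has a better worst-case guarantee, and the guarantee is set by entropy that has almost nothing to do with the label.
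\end{abstract}

\section{Introduction}

A conditional generative model has to account for the whole input, and not only for the features that predict the label. This suggests that a good enough model should notice when an input has been tampered with \citep{song18,schott19}. \citet{fetaya20} refuted the simplest form of this hope. They built a model, arbitrarily close to the data in KL divergence, whose likelihood threshold accepts confidently misclassified perturbations. They asked whether the fault lies with the model or with the data, and argued that maximum likelihood might have to be replaced. Their experiments pointed to the entropy that remains in the data once the class is known.

A counterexample to one detector does not rule out a better one, and the field has since changed both the objective and the detector. Current defenses train on noisy data and call the model many times on each input \citep{nie22,carlini23,chen24}. We study the question behind all of these proposals. Given a strong generative model of the kind we prefer, and freedom in how to query it, what radius of attack can we be sure to withstand?

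The answer depends on the margin $\Delta$ between classes, the entropy $H$ of the data (its log support size), the squared Hellinger error $\eps$ of the model, and the number $Q$ of queries:
\begin{equation}\label{eq:law}
\rs(Q,\eps)=\frac{\Delta}{\sqrt{2H}}\Big(\sqrt{\log Q}+\sqrt{\log(1/\eps)}\Big).
\end{equation}
Our results hold for small $\eps$ and for resources that are at most a small exponential in $H$, as specified in Eq.~\eqref{eq:regime}. There are three contributions.

\textbf{A Limit for Every Corruption} \, \textit{Can a different objective, or a cleverer use of the model, remove the vulnerability?} Theorem~\ref{thm:lower} shows that no corruption process and no black-box defense can guarantee a radius of $(1+\eta)\rs$, for any fixed $\eta>0$, once the dimension is a large multiple of $H$. This holds even if the defense may reject inputs, and even if the corruption is learned from a training set.

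\textbf{Attaining the Limit} \, \textit{Which generative model is best for robustness?} Theorem~\ref{thm:upper} shows that Gaussian noise attains $(1-\eta)\rs$ for detection on all data with margin $\Delta$ when $Q\le1/\eps$. With the help of likelihoods it attains this radius for classification, without the condition $Q\le1/\eps$, when all data points are $\Delta$ apart. The main ingredient is a sharp, dimension-free bound on the noise that two separated classes can tolerate.

\textbf{The Role of Entropy} \, \textit{Is it the model or the data?} In Eq.~\eqref{eq:law} the model enters only through $\sqrt{\log(1/\eps)}$, while the data enter through $\Delta/\sqrt H$. Guaranteeing a fixed fraction of the margin therefore takes resources exponential in $H$. This is a worst-case form of the explanation that \citet{fetaya20} proposed from experiments.

\section{Defenses Built on a Generative Model}\label{sec:setting}

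\textbf{Data} \, Let $\cX\subset\R^d$ be a finite set of inputs, such as all digital images. Let $\cY$ be a finite set of labels, and let $P$ be a distribution on pairs $s=(x,y)\in\cS=\cX\times\cY$. We say that $P$ has \emph{margin} $\Delta$ if support points with different labels have inputs at Euclidean distance at least $\Delta$. It is \emph{$\Delta$-separated} if this holds for any two distinct support points. It has \emph{entropy at most $H$} if its support has at most $e^H$ points. Logarithms are natural.

\textbf{Models} \, A \emph{corruption} is any Markov kernel from $\cS$ to a measurable space. We write it as a density $k(w|s)$ with respect to a fixed reference measure, and put $p(s,w)=P(s)k(w|s)$. A \emph{model} is any joint probability density $m(s,w)$. It is \emph{$\eps$-accurate} if
\[
\dH^2(p,m)=\sum_s\int\Big(\sqrt{p(s,w)}-\sqrt{m(s,w)}\Big)^2dw\le\eps .
\]
Since $\dH^2\le\KL(p\|m)$, a model whose excess negative log-likelihood is at most $\eps$ is $\eps$-accurate.

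Taking $w=s$ gives an explicit likelihood model. Taking $w$ to be a prefix or a masked copy of $s$ gives autoregressive and masked models. Taking $w$ to be a noisy copy of $x$, or of an encoding of $x$, gives diffusion and latent diffusion. A schedule of corruptions is again a corruption, with the index included in $w$. Class conditioning is obtained by including $y$ in $w$.

\textbf{Queries} \, A query consists of a point $w$, a pair $s'\in\cS$ and a function $f:\cS\to[0,1]^T$. The answer is a sample from $m(\cdot|w)$ together with the $T+2$ numbers
\[
\log m(w),\qquad \log m(s',w),\qquad \E_m[f(s)\,|\,w].
\]
Each number carries independent noise, uniform on $[-\tau,\tau]$, where $0<\tau\le1$ is the precision. If $m(w)=0$ a fixed default posterior is used, and $\log0=-\infty$. A single query can thus return likelihoods, class probabilities and the output of the denoiser, from which the score estimate is computed.

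\textbf{Defenses} \, A \emph{defense} $D$ is a randomized algorithm, with unlimited computation, that receives an input, makes at most $Q$ adaptive queries, and returns a label or the rejection symbol $\bot$. It knows the corruption and all numerical parameters. It is a \emph{classifier} if it never rejects. Its \emph{risk at radius $r$} is
\[
\E_{(x,y)\sim P}\ \max\Big\{\Pr[D(x)\ne y],\ \max_{z\in\cX,\ \|z-x\|\le r}\Pr\big[D(z)\notin\{y,\bot\}\big]\Big\}.
\]
Clean inputs must be labeled correctly, and attacked inputs must be labeled correctly or rejected. With two labels, a coin flip has risk $1/2$. A defender who knows $P$ can achieve risk zero at every radius below $\Delta/2$.

A \emph{scheme} is a rule that selects a corruption and a defense from a training set of $n\ge0$ independent samples of $P$. Our results hold in the regime
\begin{equation}\label{eq:regime}
\eps\le c,\qquad \log\frac{(n+1)\,Q\,T}{\eps\,\tau}\le cH,
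\end{equation}
where $c>0$ is a small constant.

\section{No Corruption Escapes the Limit}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For all $\eta,\delta\in(0,1/2)$ there is $c>0$ with the following property. Assume \eqref{eq:regime} and $d\ge H/c$. Let $\cX=\{\pm1\}^d$, $\cY=\{\pm1\}$ and $\Delta^2=(2-\eta)d$. For every scheme there exist
\begin{enumerate}
\item a $\Delta$-separated distribution $P$ of entropy at most $H$, and
\item for each training set, a model $m$ for the selected corruption with $\dH^2(p,m)\le\eps$ and $\KL(p\|m)\le\eps d$,
\end{enumerate}
such that the risk at radius $(1+\eta)\rs(Q,\eps)$, averaged over the training set, is at least $1/2-\delta$.
\end{theorem}

Rescaling the cube gives any other value of $\Delta$.

\textbf{Decoys That Look Like Data} \, The data consist of random points with random labels. Half of the mass lies on \emph{common} points, and the other half on a much larger number of \emph{rare} points. Next to each common point the model places a \emph{decoy}, which has the opposite label and the probability of a rare point. All decoys together have mass $O(\eps)$. The attack moves a common point to its decoy. A defense must accept rare points, so it can reject a decoy only by noticing the common point beside it.

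\textbf{Why the Neighbor Cannot be Found} \, Fix a query point $w$ and rank all of $\cS$ by $k(w|s)$. A common point has a noticeable effect on the answer only if it ranks in the top fraction of roughly $e^{-H}$. Otherwise it is drowned out by a small uniform component that we add to the model.

Knowing the decoy may help the defense to choose a $w$ at which the neighbor ranks highly. Whenever the chance of this exceeds roughly $1/Q$, we erase the neighbor from the model at $w$. Hypercontractivity shows that these erasures remove only $O(\eps)$ of the mass, provided the decoy is slightly farther away than $\rs$. The corruption enters the argument only through the ranking, which is why the bound holds for all corruptions. Appendix~\ref{app:lower} gives the proof.

\section{Gaussian Noise Attains the Limit}\label{sec:upper}

\subsection{How Much Noise Two Classes Tolerate}

Larger noise gives a larger radius, up to the point where it destroys the label. We need the exact location of that point for arbitrary data.

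\begin{prop}\label{prop:noise}
Let $P_0,P_1$ be distributions on $\R^d$ whose supports are at distance at least $\Delta$. Suppose each support is covered by at most $e^H$ balls of radius $\varrho\ge0$, where $H>0$. Let $p_i$ be the density of $P_i*\mathcal N(0,\sigma^2I)$. If $\theta=(\Delta^2-4\varrho^2)/(4H\sigma^2)\ge1$, then
\[
\int\sqrt{p_0p_1}\le\exp\Big(-\frac H4\,(\theta-1-\log\theta)\Big).
\]
\end{prop}

For $\varrho=0$ the classes stay distinguishable up to $\sigma_\star=\Delta/(2\sqrt H)$, in any dimension. A union bound over pairs of points reaches only $\sigma_\star/\sqrt2$. The value $\sigma_\star$ is the classical decoding threshold for $e^H$ orthogonal signals at mutual distance $\Delta$ \citep{gallager68}, so no configuration is asymptotically worse than the orthogonal one. The proof, in Appendix~\ref{app:noise}, follows the overlap of the two classes along the heat flow and applies Stam's inequality to their geometric mean.

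\subsection{Three Defenses}

Let $\sigma=(1-\eta/2)\sigma_\star$. We use the corruption that outputs $x+\sigma g$, with $g\sim\mathcal N(0,I)$, with probability $1/2$, and outputs $s$ itself otherwise. The second component supplies likelihoods and is needed only in part (c) below. No training set is used.

\begin{theorem}\label{thm:upper}
For all $\eta,\delta\in(0,1/2)$ there is $c>0$ such that, under \eqref{eq:regime} and for any $d,\cX,\cY$, there are defenses with the following guarantees. Each holds for every $P$ with margin $\Delta$ and entropy at most $H$, and for every $\eps$-accurate model.
\begin{enumerate}
\item[(a)] If $Q\le1/\eps$, a $Q$-query defense has risk at most $\delta$ at radius $(1-\eta)\rs(Q,\eps)$.
\item[(b)] A classifier making one query has risk at most $\delta$ at radius $(1-\eta)\rs(1,\eps)$.
\item[(c)] If $P$ is $\Delta$-separated, a $Q$-query classifier has risk at most $\delta$ at radius $(1-\eta)\rs(Q,\eps)$.
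\end{enumerate}
Parts (a) and (b) remain true if the inputs in the support are only covered by $e^H$ balls of radius $\varrho<\Delta/2$. In that case $\Delta$ is replaced by $\sqrt{\Delta^2-4\varrho^2}$ in $\sigma$ and $\rs$.
\end{theorem}

All three defenses add noise to the input and draw samples from the model's posterior. The first rejects unless the sampled labels agree. The second returns the label of its only sample. The third returns the label of the most likely sample close to the input. The first two are forms of randomized smoothing \citep{cohen19}. What is new about them is that their radius is optimal among all black-box defenses and all corruptions. Appendix~\ref{app:upper} gives the proof.

\section{Entropy Sets the Price of Robustness}\label{sec:cons}

Table~\ref{tab} lists the cases in which the two theorems meet.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
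Data & Defense & Budget & Largest guaranteed radius\\
\midrule
margin $\Delta$ & may reject & $Q\le1/\eps$ & $(1+o(1))\,\rs(Q,\eps)$\\
margin $\Delta$ & classifier & $\log Q=o(\log(1/\eps))$ & $(1+o(1))\,\rs(1,\eps)$\\
$\Delta$-separated & either & no further condition & $(1+o(1))\,\rs(Q,\eps)$\\
\bottomrule
\end{tabular}
\caption{The optimum over corruptions and defenses, in the worst case over dimension, data and model, as $c\to0$ in \eqref{eq:regime}.}\label{tab}
\end{table}

\textbf{Accuracy and Computation} \, Test-time queries and model accuracy enter Eq.~\eqref{eq:law} in the same way, and both have rapidly diminishing returns. Fix $\kappa\in(0,1/2)$. By Theorem~\ref{thm:lower}, guaranteeing radius $\kappa\Delta$ requires $(n+1)QT/(\eps\tau)\ge e^{\Omega(H)}$, with a constant depending on $\kappa$. In the hard instance the label carries one bit, so essentially all of $H$ is variation within a class. On separated data, the option to reject does not improve the leading term.

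\textbf{Maximum Likelihood Training} \, Theorem~\ref{thm:upper} applies unchanged when accuracy means $\KL(p\|m)\le\eps$. Theorem~\ref{thm:lower}, applied with $\eps/d$ in place of $\eps$ and with $d=\lceil H/c\rceil$, gives a model with $\KL(p\|m)\le\eps$. Table~\ref{tab} therefore also holds for excess negative log-likelihood, provided $\log H=o(\log(Q/\eps))$.

\textbf{Other Threat Models} \, For $0<b\le2$, the kernel $\|x-z\|_b^b$ is conditionally negative definite \citep{schoenberg38}. It is therefore the squared distance of some embedding of $\cX$ in Euclidean space. Theorem~\ref{thm:upper} does not depend on the dimension, so we may apply it after this embedding. On the cube, $\|x-z\|_b^b$ is proportional to $\|x-z\|^2$, so Theorem~\ref{thm:lower} transfers too. When margin and attack are both measured in $\ell_b$, the critical radius in the cases of Table~\ref{tab} satisfies
\[
(r/\Delta)^b=(1+o(1))\,\frac{\big(\sqrt{\log Q}+\sqrt{\log(1/\eps)}\big)^2}{2H}.
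\]
A one-hot embedding gives the same formula, with $b=1$, for the number of substituted pixels or tokens.

\section{Related Work}

The adversarial spheres of \citet{gilmer18} and the counterexample of \citet{fetaya20} show that adversarial examples need not have low density. They leave open what other uses of the model can achieve. Theorem~\ref{thm:lower} covers all defenses that make the queries of Section~\ref{sec:setting}, on data whose classes are far apart. In one respect the earlier counterexample is stronger: its model is also close to the data in reverse KL divergence, which we do not claim. \citet{tramer22} turns robust detectors into robust classifiers at half the radius, by a reduction that is not query-efficient.

Randomized smoothing \citep{cohen19} has been combined with diffusion models by \citet{carlini23} and \citet{chen24}. These works certify a given model at a given input. \citet{gluch20} analyze black-box smoothing of an accurate classifier using random partitions and doubling dimension. \citet{blum20}, \citet{kumar20} and \citet{yang20} prove limits on smoothing certificates, chiefly for $\ell_b$ with $b>2$, and the last of these shows that Gaussian smoothing has the best dependence on dimension among smoothing schemes. Our limit concerns actual risk and arbitrary adaptive algorithms, already holds in $\ell_2$, and has a sharp constant. \citet{bubeck19} show that robust classifiers can be hard to learn from statistical queries, when no generative model is supplied.

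The lower bound uses two existing ideas. The first is a random codebook paired with an oracle that withholds information wherever its accuracy requirement permits. This was developed for diffusion sampling, under Gaussian noise, by \citet{xun26} and \citet{chen26}. The second is the use of hypercontractivity in lower bounds for near neighbor search \citep{ptw10,alrw17}. Indeed, put $Q=e^{\rho_qH}$, $1/\eps=e^{\rho_uH}$ and $C=\Delta/r$. Then Eq.~\eqref{eq:law} is the large-$C$ limit of the time--space trade-off $C^2\sqrt{\rho_q}+(C^2-1)\sqrt{\rho_u}=\sqrt{2C^2-1}$ of \citet{alrw17}, with accuracy in the role of memory. Searching from random perturbations of the input, as in Theorem~\ref{thm:upper}(c), goes back to \citet{panigrahy06}. The proof of Proposition~\ref{prop:noise} uses a de Bruijn-type identity and a relation between entropy and denoising error in the spirit of \citet{gsv05}.

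\section{Conclusion}

An accurate conditional generative model does guarantee some robustness. In the cases of Table~\ref{tab} the amount is given by Eq.~\eqref{eq:law}, Gaussian noise attains it, and no other corruption improves on it. A better worst-case guarantee must use something outside our setting, such as the weights of the model, further structure in the data, or an objective that penalizes worst-case errors.

Some cases remain open. For data that have a margin but are not separated, we have not determined the optimal radius when $Q>1/\eps$. For classifiers on such data with $Q\le1/\eps$, our bounds can differ by a factor of up to two. Finally, the lower bound is a worst-case statement, and it does not say that a particular trained network or natural dataset is this fragile.

\appendix

\section{The Hard Instance}\label{app:lower}

\subsection{Parameters}

Put $\delta_0=\delta/5$, $\eta_0=\eta/20$ and
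\[
\lambda=\frac{\delta_0\eps}{6},\quad M=\lfloor e^H\rfloor,\quad N=\lfloor\lambda M\rfloor,\quad
\beta=\frac{\delta_0}{2Q},\quad\gamma=\frac{\delta_0\tau}{3TQ},\quad\alpha=\frac1{2N\lambda\gamma},
\]
\[
a=\log\frac1{2\alpha},\quad u=\sqrt{\log\frac1\beta},\quad v=\sqrt{\log\frac2\lambda},\quad
\rho=\sqrt{1-\frac{(u+v)^2}{a}},\quad\xi=\frac{1-\rho}2 .
\]
As $c\to0$, condition \eqref{eq:regime} forces $H\to\infty$ and $\log(1/\eps)\to\infty$, and it gives $a\ge H-2cH-O_\delta(1)$. For small $c$ we therefore have $n\le\lambda N$, $1/N\le\gamma$, $(u+v)^2\le\eta_0a$, and
\begin{equation}\label{eq:par}
(1-\eta_0)H\le a\le H,\qquad u+v\le(1+\eta_0)\Big(\sqrt{\log Q}+\sqrt{\log(1/\eps)}\Big).
\end{equation}
Since $\xi=(1-\rho^2)/(2+2\rho)$ and $\rho\ge1-\eta_0$,
\begin{equation}\label{eq:xi}
\frac{(u+v)^2}{4a}\le\xi\le(1+\eta_0)\frac{(u+v)^2}{4a}.
\end{equation}

Let $\mu$ be the uniform distribution on $\cS$. A \emph{planted pair} $(s,t)$ consists of $s=(x,y)\sim\mu$ and $t=(z,-y)$, where $z$ is obtained by flipping each coordinate of $x$ independently with probability $\xi$. The marginal law of $t$ is $\mu$. For $A\subset\cS$ write $g_A(t)=\Pr[s\in A\,|\,t]$. As $d\ge4H$, every single point $s'$ satisfies
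\begin{equation}\label{eq:guess}
g_{\{s'\}}(t)\le(1-\xi)^d\le e^{-(u+v)^2}\le\beta .
\end{equation}

\subsection{Hiding a Point from its Decoy}

We use the hypercontractive inequality of \citet{bonami70}. For $(x,z)$ as above, any $\kappa>0$ and any $\phi:\{\pm1\}^d\to\R$, it states that
\[
\big\|\E[\phi(x)\,|\,z]\big\|_{1+\kappa}\le\|\phi\|_{1+\rho^2\kappa},
\]
where norms are taken under the uniform distribution.

\begin{lemma}\label{lem:hyper}
If $\mu(A)\le\alpha$, then $\Pr[s\in A,\ g_A(t)>\beta]\le\lambda\mu(A)$.
\end{lemma}

\begin{proof}
Let $\phi$ be the indicator of the projection of $A$ to $\cX$. Then $\E\phi\le2\mu(A)$ and $g_A(t)\le\E[\phi(x)|z]$. With $\kappa=v/u$,
\[
\Pr[s\in A,\ g_A>\beta]=\E\big[g_A1_{\{g_A>\beta\}}\big]\le\beta^{-\kappa}\,\E g_A^{1+\kappa}\le e^{uv}\,(2\mu(A))^{\frac{1+\kappa}{1+\rho^2\kappa}} .
\]
The last exponent exceeds $1$ by at least $\kappa(1-\rho^2)/(1+\kappa)=v(u+v)/a$, and $2\mu(A)\le e^{-a}$. The right side is thus at most $2\mu(A)e^{uv-v(u+v)}=\lambda\mu(A)$.
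\end{proof}

Fix a corruption $k$ and put $\bar k(w)=\sum_s\mu(s)k(w|s)$. For each $w$, order $\cS$ by decreasing $k(w|s)$, breaking ties lexicographically. Let $A_w(s)$ be the initial segment ending at $s$. Call $s$ \emph{prominent} at $w$ if $\mu(A_w(s))\le\alpha$. Call the pair $(s,t)$ \emph{hidden} at $w$ if $s$ is prominent and $g_{A_w(s)}(t)>\beta$, and \emph{visible} otherwise.

\begin{lemma}\label{lem:hide}
For every $w$ and a planted pair $(s,t)$:
\begin{enumerate}
\item[(i)] if $s$ is not prominent, then $k(w|s)\le\bar k(w)/\alpha$;
\item[(ii)] $\Pr[s\text{ is prominent and }(s,t)\text{ is visible}\,|\,t]\le\beta$;
\item[(iii)] $\E\big[k(w|s)\,1_{\{(s,t)\text{ hidden}\}}\big]\le\lambda\bar k(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\bar k(w)\ge\mu(A_w(s))\,k(w|s)$.

For (ii), fix $t$. Both $\mu(A_w(s))$ and $g_{A_w(s)}(t)$ are nondecreasing along the order, so the prominent visible points form an initial segment. If it is nonempty, let $s^*$ be its last point. Its conditional probability is then $g_{A_w(s^*)}(t)\le\beta$.

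For (iii), let $A$ be any initial segment and let $A'$ be its prominent part, so that $\mu(A')\le\alpha$. If $s\in A$ and $(s,t)$ is hidden, then $A_w(s)\subset A'$, and hence $g_{A'}(t)>\beta$. Lemma~\ref{lem:hyper} gives
\[
\Pr[s\in A,\ (s,t)\text{ hidden}]\le\lambda\mu(A')\le\lambda\mu(A).
\]
Apply this to the initial segments $A=\{s:k(w|s)>\theta\}$ and integrate over $\theta>0$.
\end{proof}

\subsection{The Data and the Model}

The \emph{codebook} consists of independent planted pairs $(s_1,t_1),\dots,(s_N,t_N)$ and further independent points $t_{N+1},\dots,t_M\sim\mu$. Write $s_i=(x_i,y_i)$ and $t_j=(z_j,y'_j)$. The common points are $s_1,\dots,s_N$, the decoys are $t_1,\dots,t_N$, and the rare points are $t_{N+1},\dots,t_M$. Let
\[
P=\frac1{2N}\sum_{i\le N}\delta_{s_i}+\frac1{2(M-N)}\sum_{j>N}\delta_{t_j}.
\]
Its support has at most $M\le e^H$ points. We generate the training set by drawing $n$ indices with these weights, independently of the codebook. The scheme then selects $k$ and $D$. Define
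\begin{equation}\label{eq:model}
\tilde m(s,w)=k(w|s)\Bigg[\sum_{i\le N}\frac{1_{\{s=s_i,\ (s_i,t_i)\text{ visible at }w\}}}{2N}+\sum_{j\le M}\frac{1_{\{s=t_j\}}}{2(M-N)}+\lambda\mu(s)\Bigg],
\end{equation}
and let $m=\tilde m/Z$, where $Z$ is the total mass of $\tilde m$. Call the codebook \emph{separated} if the $M$ common and rare points have inputs at pairwise distance at least $\Delta$.

\begin{lemma}\label{lem:acc}
With probability at least $1-2\delta_0$ over the codebook and the training set, the codebook is separated, $\dH^2(p,m)\le\eps$ and $\KL(p\|m)\le\eps d$.
\end{lemma}

\begin{proof}
The common and rare points are independent and uniform. By Hoeffding's inequality, two of them are closer than $\Delta$ with probability at most $e^{-\eta^2d/8}$. Separation thus fails with probability at most $e^{2H-\eta^2d/8}\le\delta_0$.

The erased mass is
\[
L=\frac1{2N}\sum_{i\le N}\int k(w|s_i)\,1_{\{(s_i,t_i)\text{ hidden at }w\}}\,dw .
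\]
Condition on the training indices. If $i$ is not among them, then $(s_i,t_i)$ is independent of $k$, and Lemma~\ref{lem:hide}(iii) bounds the expectation of the $i$th integral by $\lambda$. There are at most $n$ other integrals, each at most $1$. Hence $\E L\le\lambda/2+n/(2N)\le\lambda$, and $L\le\lambda/\delta_0=\eps/6$ with probability at least $1-\delta_0$.

Assume both events hold. The decoys have total mass $N/(2(M-N))\le\lambda$. So $|Z-1|\le\|\tilde m-p\|_1\le L+2\lambda$, and
\[
\dH^2(p,m)\le\|p-m\|_1\le2L+4\lambda\le\eps .
\]
We have $p\le\tilde m$ except at hidden common points. These have $p$-mass $L$, and there $p/\tilde m\le2^d/\lambda$ because of the last term in \eqref{eq:model}. Also $\log Z\le2\lambda$. Since $\log(1/\lambda)\le d$, we obtain $\KL(p\|m)\le L\log(2^d/\lambda)+2\lambda\le\eps d$.
\end{proof}

\subsection{Deleting One Common Point}

Let $\tilde m^\circ$ be \eqref{eq:model} with the term $i=N$ removed from the first sum. The decoy $t_N$ remains in the second sum. Let $Z^\circ$ be the mass of $\tilde m^\circ$, and let $m^\circ=\tilde m^\circ/Z^\circ$. Let $\mathcal G$ be the event that the training indices include neither that of $s_N$ nor that of $t_M$. Then $\Pr[\mathcal G]\ge1-n/N\ge1-\delta_0$.

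\begin{lemma}\label{lem:del}
Condition on $\mathcal G$, and give $D$ the input $z_N$ or the input $z_M$. In either case, the runs of $D$ with $m$ and with $m^\circ$ can be coupled so that their outputs differ with probability at most $2\delta_0$.
\end{lemma}

\begin{proof}
Condition also on the training indices and on the whole codebook except $s_N$. This fixes $k$, $D$, $m^\circ$ and the input. The conditional law of $s_N$ is that of $s$ given $t=t_N$ in a planted pair, and the run with $m^\circ$ is independent of $s_N$.

Call a query $(w,s',f)$ \emph{revealing} if $s'=s_N$, or if $s_N$ is prominent and $(s_N,t_N)$ is visible at $w$. By \eqref{eq:guess} and Lemma~\ref{lem:hide}(ii), each query in the run with $m^\circ$ is revealing with probability at most $2\beta=\delta_0/Q$.

Consider a query that is not revealing. If $\bar k(w)=0$, the two answers have the same law. Otherwise the deleted term either vanishes at $w$ or, by Lemma~\ref{lem:hide}(i), has mass at most
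\[
\frac{\bar k(w)}{2N\alpha}=\gamma\lambda\bar k(w)\le\gamma\sum_s\tilde m^\circ(s,w).
\]
So the two posteriors are within $\gamma$ in total variation. The rare points give $Z^\circ\ge1/2$, whence $0\le\log(Z/Z^\circ)\le1/N\le\gamma$. Also $\tilde m(s',w)=\tilde m^\circ(s',w)$. It follows that each of the $T+2$ numbers in the answer changes by at most $\gamma$. After the noise is added, the two answers are within
\[
\gamma+(T+2)\frac{\gamma}{2\tau}\le\frac{3T\gamma}{\tau}=\frac{\delta_0}Q
\]
in total variation. Use the same coins in both runs, and couple the answers optimally until they first differ. A union bound over the $Q$ queries of the run with $m^\circ$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $r=(1+\eta)\rs(Q,\eps)$. The number of flips between $x_N$ and $z_N$ is binomial with mean $\xi d\ge(u+v)^2/(4c)$. For small $c$, Chebyshev's inequality bounds it by $(1+\eta_0)\xi d$ with probability at least $1-\delta_0$. In that case \eqref{eq:par} and \eqref{eq:xi} give
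\[
\|x_N-z_N\|^2\le4(1+\eta_0)\xi d\le\frac{(1+\eta_0)^4}{1-\eta_0}\cdot\frac dH\Big(\sqrt{\log Q}+\sqrt{\log(1/\eps)}\Big)^2\le r^2 .
\]
The last step uses $(1+\eta_0)^4/(1-\eta_0)\le1+\eta\le(1+\eta)^2(1-\eta/2)$.

Attack each common point with its decoy, and count only clean errors on the rare points. By symmetry among the indices, the expected risk with the model $m$ is at least
\begin{equation}\label{eq:two}
\tfrac12\Big(\Pr[D^m(z_N)=y'_N]-\delta_0\Big)+\tfrac12\Pr[D^m(z_M)\ne y'_M].
\end{equation}

Given $\mathcal G$, the corruption and the defense depend on none of $s_N$, $t_N$ and $t_M$. The model $m^\circ$ does not involve $s_N$, and it is symmetric in $t_N$ and $t_M$. These two points are independent and uniform, and are independent of everything else that determines $m^\circ$. Consequently
\[
\Pr[D^{m^\circ}(z_N)=y'_N\,|\,\mathcal G]=\Pr[D^{m^\circ}(z_M)=y'_M\,|\,\mathcal G].
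\]
By Lemma~\ref{lem:del}, the two probabilities in \eqref{eq:two} sum to at least $(1-\delta_0)(1-4\delta_0)$. So \eqref{eq:two} is at least $1/2-3\delta_0$.

Whenever $m$ violates one of the two accuracy bounds, replace it by the exact model $p$. By Lemma~\ref{lem:acc}, the expectation of the resulting risk times the indicator of separation is at least $1/2-5\delta_0=1/2-\delta$. Some separated codebook therefore has at least this risk on average over the training set. Fixing that codebook proves the theorem.
\end{proof}

\section{The Noise Threshold}\label{app:noise}

In this section $t$ denotes the noise variance, and $p_i$ is the density of $P_i*\mathcal N(0,tI)$. Put $B(t)=\int\sqrt{p_0p_1}$, and let $W$ have density $\omega=\sqrt{p_0p_1}/B$. Given $W$, draw $X_0$ and $X_1$ independently, with $X_i$ from the Gaussian posterior of $P_i$ at the observation $W$. Let $a_i=\E[X_i|W]$, so that $t\nabla\log p_i(W)=a_i-W$. Define
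\[
G=\E\|a_0-a_1\|^2,\qquad V=\E\|X_0-a_0\|^2+\E\|X_1-a_1\|^2 .
\]
The supports are bounded, so each $a_i$ is a bounded smooth function of $W$, and $\omega$ has Gaussian tails. This justifies the differentiations and integrations by parts below.

\begin{lemma}\label{lem:heat}
$\frac{d}{dt}\log B=G/(8t^2)$.
\end{lemma}

\begin{proof}
Each $p_i$ solves the heat equation $\partial_tp_i=\frac12\nabla^2p_i$. Integrating by parts,
\[
B'=\frac14\int\Big(\sqrt{p_1/p_0}\,\nabla^2p_0+\sqrt{p_0/p_1}\,\nabla^2p_1\Big)
=\frac18\int\sqrt{p_0p_1}\,\|\nabla\log p_0-\nabla\log p_1\|^2=\frac{BG}{8t^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:var}
$V\le4tH+G+4\varrho^2$.
\end{lemma}

\begin{proof}
Let $\varphi_t$ be the density of $\mathcal N(0,tI)$. The law of $(X_i,W)$ is
\[
B^{-1}P_i(dx)\,\varphi_t(w-x)\,e^{\psi_i(w)}\,dw,\qquad\psi_i=\tfrac12\log(p_{1-i}/p_i),
\]
and $t\nabla\psi_i=(a_{1-i}-a_i)/2$. Let $U_i$ be the center of the first covering ball that contains $X_i$. It is a function of $X_i$. Gaussian integration by parts in $w$ gives
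\begin{align}
\E\|W-X_i\|^2&=dt+\tfrac12\E\langle a_{1-i}-a_i,\,W-a_i\rangle,\label{eq:ibp1}\\
\E\langle W-X_i,\,X_i-U_i\rangle&=\tfrac12\E\langle a_{1-i}-a_i,\,X_i-U_i\rangle\le\tfrac12\varrho\sqrt G,\label{eq:ibp2}
\end{align}
where $dt$ is the product of the dimension and the variance. Summing \eqref{eq:ibp1} over $i$, and then using \eqref{eq:ibp2}, we get
\begin{equation}\label{eq:sums}
\sum_i\E\|W-X_i\|^2=2dt+\frac G2,\qquad
\sum_i\E\|W-U_i\|^2\le2dt+\frac G2+2\varrho\sqrt G+2\varrho^2 .
\end{equation}

We now bound the differential entropy $h(W)$ from both sides. Let $h_t=\frac d2\log(2\pi et)$. Each $U_i$ takes at most $e^H$ values, so $h(W)\le H+h(W|U_i)$. Gibbs' inequality gives $h(W|U_i)\le-\E\log\varphi_t(W-U_i)$. Averaging over $i$ and using \eqref{eq:sums},
\begin{equation}\label{eq:hup}
h(W)-h_t\le H+\frac{G/2+2\varrho\sqrt G+2\varrho^2}{4t}.
\end{equation}

For the other side, let $J=\E\|\nabla\log\omega(W)\|^2$. The inequality of \citet{stam59}, in its $d$-dimensional form, states that $e^{2h(W)/d}J\ge2\pi ed$. Hence
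\[
h(W)-h_t\ge-\frac d2\log\frac{tJ}d\ge\frac{d-tJ}2 .
\]
Since $t\nabla\log\omega(W)=(a_0+a_1)/2-W$, the parallelogram law and \eqref{eq:sums} give
\[
t^2J=\frac12\sum_i\E\|W-a_i\|^2-\frac G4=\frac12\Big(2dt+\frac G2-V\Big)-\frac G4=dt-\frac V2 .
\]
Thus $h(W)-h_t\ge V/(4t)$. Combine this with \eqref{eq:hup} and with $2\varrho\sqrt G\le G/2+2\varrho^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Conditional independence gives $\Delta^2\le\E\|X_0-X_1\|^2=V+G$. Put $t_\star=(\Delta^2-4\varrho^2)/(4H)$. By Lemma~\ref{lem:var}, $G\ge2H(t_\star-t)$. Integrate Lemma~\ref{lem:heat} from $\sigma^2$ to $t_\star=\theta\sigma^2$, and use $B(t_\star)\le1$:
\[
-\log B(\sigma^2)\ge\frac H4\int_{\sigma^2}^{t_\star}\frac{t_\star-t}{t^2}\,dt=\frac H4(\theta-1-\log\theta).\qedhere
\]
\end{proof}

\section{Analysis of the Defenses}\label{app:upper}

Put $\delta_0=\delta/5$. A \emph{trial at $z$} queries the model at $w=z+\sigma g$, with fresh $g\sim\mathcal N(0,I)$, and records the returned sample $\tilde s$. Let $\ell$ be a function on $\cS$ such that support points with different values of $\ell$ have inputs at least $\Delta$ apart. We take $\ell(s)=y$ for parts (a) and (b), and $\ell(s)=s$ for part (c). For $s=(x,y)$, let $\mathrm{err}(s)$ be the probability that a trial at $x$ gives $\ell(\tilde s)\ne\ell(s)$.

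\begin{lemma}\label{lem:err}
$\E_{s\sim P}\,\mathrm{err}(s)\le18\eps$.
\end{lemma}

\begin{proof}
First suppose that $\tilde s$ is drawn from the true posterior. Assign an independent random bit to each value of $\ell$. This splits $P$ into two parts, with weights $b_0,b_1$ and noisy densities $p_0,p_1$. If both parts are nonempty, $s$ and $\tilde s$ fall in different parts with probability
\[
\int\frac{2b_0p_0\,b_1p_1}{b_0p_0+b_1p_1}\le\sqrt{b_0b_1}\int\sqrt{p_0p_1}\le\frac12\int\sqrt{p_0p_1}.
\]
Apply Proposition~\ref{prop:noise} with $\theta=(1-\eta/2)^{-2}$. Since $\log(1/\eps)\le cH$, the last integral is at most $\eps$ for small $c$. This step also covers the variant with balls of radius $\varrho$. Distinct values of $\ell$ receive different bits with probability $1/2$, so $\Pr[\ell(\tilde s)\ne\ell(s)]\le\eps$.

Now compare the laws $\Pi=p(s,w)p(\tilde s|w)$ and $\Pi'=p(s,w)m(\tilde s|w)$ of $(s,w,\tilde s)$. Write $p_w,m_w$ for the marginals of $w$. By the triangle inequality and data processing,
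\[
\dH(\Pi,\Pi')=\dH\big(p(w)p(\tilde s|w),\,p(w)m(\tilde s|w)\big)\le\dH(p,m)+\dH(m_w,p_w)\le2\sqrt\eps .
\]
Let $E$ be the event that $w$ comes from the Gaussian component and $\ell(\tilde s)\ne\ell(s)$. Then $\sqrt{\Pi'(E)}\le\sqrt{\Pi(E)}+\dH(\Pi,\Pi')\le3\sqrt\eps$. The Gaussian component has probability $1/2$, which gives the claim.
\end{proof}

Call $s$ \emph{good} if $\mathrm{err}(s)\le18\eps/\delta_0$. By Markov's inequality, the good points have $P$-mass at least $1-\delta_0$.

\begin{lemma}\label{lem:find}
Let $s=(x,y)$ be good, let $\|z-x\|\le(1-\eta)\rs(Q,\eps)$, and let $q\ge\delta_0Q/18$ be a positive integer. With probability at least $1-\delta_0$, at least one of $q$ independent trials at $z$ gives $\ell(\tilde s)=\ell(s)$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the standard normal distribution function. For measurable $F:\R^d\to[0,1]$, the Neyman--Pearson lemma gives
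\[
\E F(z+\sigma g)\ge\Phi\big(\Phi^{-1}(\E F(x+\sigma g))-\|z-x\|/\sigma\big)
\]
\citep{cohen19,salman19}. Apply it to $F(w)=\Pr[\ell(\tilde s)=\ell(s)\,|\,w]$. Each trial at $z$ then fails with probability at most $\delta_0^{1/q}$, provided that
\begin{equation}\label{eq:need}
\|z-x\|/\sigma\le\Phi^{-1}(1-18\eps/\delta_0)+\Phi^{-1}(\delta_0^{1/q}).
\end{equation}
We have $\Phi^{-1}(1-b)\ge\sqrt{2\log(1/b)}-O(1)$ for $b\le1/2$. Also $\delta_0^{1/q}\ge\max\{\delta_0,\,1-\log(1/\delta_0)/q\}$. The right side of \eqref{eq:need} is therefore at least $\Lambda-O_\delta(1)$, where
\[
\Lambda=\sqrt{2\log(1/\eps)}+\sqrt{2\log Q}=\rs(Q,\eps)/\sigma_\star .
\]
The left side is at most $\frac{1-\eta}{1-\eta/2}\Lambda\le(1-\eta/2)\Lambda$. Since $\Lambda\ge\sqrt{2\log(1/c)}$, inequality \eqref{eq:need} holds for small $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) Run $q=\lceil\delta_0Q/18\rceil\le Q$ trials. Return their label if they all agree, and $\bot$ otherwise. By Lemma~\ref{lem:err} and $Q\eps\le1$, the average clean error is at most $18q\eps\le\delta_0+18\eps\le2\delta_0$. An attacked input receives a wrong label only if no trial returns $y$. By Lemma~\ref{lem:find}, this has probability at most $\delta_0$ for every attack on a good point. The risk is at most $4\delta_0$.

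(b) Return the label from a single trial. Lemma~\ref{lem:find} with $q=Q=1$ covers every allowed input, including $z=x$. The risk is at most $2\delta_0$.

(c) By (b) we may assume $Q\ge2$. Let $r=(1-\eta)\rs(Q,\eps)$, and note that $r\le\sqrt c\,\Delta<\Delta/4$. For $s'\in\cS$, let $\hat P(s')$ be twice the marginal probability that $m$ assigns to the output $w=s'$ of the identity component. By data processing,
\begin{equation}\label{eq:phat}
\sum_{s'}\Big(\sqrt{\hat P(s')}-\sqrt{P(s')}\Big)^2\le2\eps .
\end{equation}
Run $\lfloor Q/2\rfloor$ trials at the input $z$, and keep the samples whose input part lies within $r$ of $z$. Spend one query on each to obtain $\log\hat P$ up to error $\tau\le1$. Return the label of the sample with the largest value, or any label if no sample was kept.

Call a support point $s=(x,y)$ \emph{outranked} if there is a rival $s'=(x',y')\ne s$ with $\|x'-x\|\le2r$ and $\hat P(s')\ge e^{-2}\hat P(s)$. We bound the mass of outranked points. By \eqref{eq:phat}, the points with $\hat P(s)\le P(s)/4$ have $P$-mass at most $8\eps$. Every other outranked point has a rival with $\hat P(s')\ge P(s)/(4e^2)$. Because $P$ is $\Delta$-separated and $4r<\Delta$, rivals lie outside the support, and different points have different rivals. By \eqref{eq:phat}, the $\hat P$-mass outside the support is at most $2\eps$. The outranked points therefore have $P$-mass at most $8\eps+8e^2\eps\le\delta_0$.

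Suppose $s$ is good and not outranked, and let $\|z-x\|\le r$. By Lemma~\ref{lem:find} with $\ell(s)=s$, the point $s$ itself is among the kept samples with probability at least $1-\delta_0$. Every other kept sample lies within $2r$ of $x$, so its value of $\log\hat P$ is smaller than that of $s$ by more than $2\ge2\tau$. The classifier then returns $y$. The risk is at most $3\delta_0$.
\end{proof}

\end{document}
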